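# A Short Proof of the Upper Bound for the Average Number of Iterations in Phase II of an Interior-Point-Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this note is the random linear program

$$\text{maximize } v^Tx\quad\text{subject to}\quad a_1^Tx\le 1,\ \dots,\ a_m^Tx\le 1,\qquad x\in\mathbb R^n,\quad m\ge n\ge 3. \tag{P}$$

Throughout, $a_1,\dots,a_m,v$ are independent and uniformly distributed on the unit sphere $\omega_n\subset\mathbb R^n$. This is the uniform case (*uni*-RSM) of Borgwardt's Rotation-Symmetry-Model [3]. Events of probability zero are disregarded. In particular we may assume *nondegeneracy*:

*Any $n$ of the vectors $a_1,\dots,a_m,v$ are linearly independent, and no point satisfies more than $n$ constraints with equality.*

Let $X$ be the feasible region and $\mathcal B$ the event that $v^Tx$ is bounded above on $X$. On $\mathcal B$ there is a unique optimal vertex $x_{opt}$. If $x_{II}$ is a best one among the remaining vertices, then

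$$U=v^Tx_{opt}-v^Tx_{II}$$

is the *safety gap*. We put $U=\infty$ if $X$ has only one vertex. The feasible points with $v^Tx>v^Tx_{opt}-U$ form the *safety region*. For $0<q<1$, let $\mathcal B_q$ be the event that $\mathcal B$ occurs and $\|x_{opt}\|\le 1/q$.

An *interior-point-method* (IPM) finds a starting point $x_0$ in Phase I, and in Phase II it produces further feasible points $x_1,x_2,\dots$. As in Huhn and Borgwardt [9], Phase I is not counted. All that we use about the method is its reduction guarantee

$$v^Tx_{opt}-v^Tx_k\le C\Bigl(1-\frac1{R(m)}\Bigr)^k\qquad(k=0,1,2,\dots). \tag{1}$$

Here $C\ge1$ is a given bound on the initial duality gap, and $R(m)\ge1$ is a given number, typically of order $\sqrt m$ or $m$. The iterates may depend on the data in any way. We write $K$ for the first $k$ such that $x_k$ lies in the safety region.

Huhn and Borgwardt take $C=1/q$ and define

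$$\tilde q(\eta)=\sqrt{1-\bigl((n-1)\eta/\gamma\bigr)^{2/(n-1)}},\qquad \gamma=|\omega_{n-1}|/|\omega_n|,$$

whenever the radicand is positive. Their main result [9, Theorem 6] is

$$E[K\mid\mathcal B_q]\le R(m)\cdot O(\ln m+\ln n+n|\ln q|)\qquad\text{for } m\ge5n^{3/2},\ \ 0<q<\tilde q(2n/m). \tag{2}$$

They deduce that a hybrid of the IPM and the Simplex-Method solves (P) in $R(m)\,O(\ln m)$ iterations on average, for fixed $n$, $m\to\infty$ and a narrower range of $q$ [9, Theorem 7]. Both results rest on an estimate for the distribution of $U$. It is quoted from Huhn's dissertation [8], where it is derived with the stochastic geometry of [3]. The same authors study Phase I and termination at length in [10].

Logarithmic bounds of a similar kind are known in other models. For Gaussian perturbations, Spielman and Teng [11] analyse termination through five quantities, namely the smallest positive primal and dual variables and slacks and the conditioning of the optimal basis. They also need a bound on Renegar's condition number. For fully Gaussian data, Cheung and Cucker [5] control the stability of the optimal basis by a sign symmetry, which the right-hand sides of (P) do not have.

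We give an elementary proof of both theorems of [9]. Its core is the inequality

$$\Pr(\mathcal B\text{ and }U\le\varepsilon)\le 9mn\sqrt\varepsilon\qquad(\varepsilon>0,\ m\ge n\ge3).$$

For a random objective, the nearly optimal points of any bounded set lie close together on average. If $U$ is small, then some constraint that is inactive at $x_{opt}$ must pass very near this small set, and an independent random hyperplane rarely does so. The argument needs no basis matrices, dual variables or integral formulas for random simplices. It gives (2) with explicit constants, with $|\ln q|$ in place of $n|\ln q|$, and without the hypothesis $m\ge5n^{3/2}$.

The ingredients have precedents. Lemma 3 compares the maxima of a random linear function and of an independent perturbation of it, as Ding, Eldan and Zhai do for Gaussian fields [6, Lemma 2.3]. Exposing one random constraint or coefficient last is standard in smoothed analysis [2, 11]. Mean width is combined with slack estimates for the Simplex-Method in [1], and Gaussian width bounds optimality gaps over 0/1 polytopes in [7]. Lemma 5 is an instance of the binomial law of Campi and Garatti [4], and its limit $q\to0$ is Wendel's formula [12]. What appears to be new is their combination in Theorem 4. None of the cited results is used in the proofs.

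Section 2 explains how Phase II terminates, and Section 3 reduces the iteration count to the distribution of $U$. Section 4 contains the probabilistic work. The two main theorems follow in Section 5.

## 2 Rounding to a Vertex and the Algorithm for Phase II

We recall the termination procedure of [9] and verify the property that we need.

**Lemma 1:** *On $\mathcal B$, any $x\in X$ can be moved in $n$ steps to a vertex $\xi$ with $v^T\xi\ge v^Tx$. If $x$ lies in the safety region, then $\xi=x_{opt}$.*

*Proof.* Keep a list of active constraints with linearly independent normals, initially empty. While it has fewer than $n$ members, project $v$ onto the orthogonal complement of these normals. The projection $d$ is nonzero by nondegeneracy, so $v^Td=\|d\|^2>0$. Move along $d$ as far as $X$ permits. Since the objective is bounded, some constraint with $a_i^Td>0$ blocks the move. Its normal is independent of those listed, and we add it to the list. After $n$ steps we are at a vertex, and the objective has not decreased. The only vertex in the safety region is $x_{opt}$. ∎

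A vertex is optimal exactly when $v$ is a nonnegative combination of its $n$ active normals, which is easily tested.

**Algorithm II** (from [9]). For $k=0,1,2,\dots$, round $x_k$ to a vertex by Lemma 1. Stop if that vertex is optimal, and otherwise let the IPM compute $x_{k+1}$.

On $\mathcal B$ this algorithm returns $x_{opt}$ after at most $K$ iterations of the IPM.

## 3 From the Safety Gap to the Number of Iterations

**Lemma 2:** *Let $\mathcal G\subseteq\mathcal B$ be an event of positive probability on which (1) holds. Suppose that $M\ge1$ and $\Pr(U\le\varepsilon\mid\mathcal G)\le M\sqrt\varepsilon$ for all $\varepsilon>0$. Then*

$$E[K\mid\mathcal G]\le 1+R(m)\,(\ln C+2\ln M+2).$$

*Proof.* Put $L=\max\{0,\ln(1/U)\}$. The right side of (1) is at most $Ce^{-k/R(m)}$, which is less than $U$ once $k>R(m)(\ln C+L)$. Hence $K\le1+R(m)(\ln C+L)$. Moreover,

$$E[L\mid\mathcal G]\le\int_0^\infty\min\{1,Me^{-t/2}\}\,dt=2\ln M+2. \qquad ∎$$

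## 4 Three Results of Stochastic Geometry

Let $u$ be uniform on $\omega_n$. Each coordinate of $u$ has the density $\gamma(1-t^2)^{(n-3)/2}$ on $[-1,1]$, and

$$\int_q^1t\,\gamma(1-t^2)^{(n-3)/2}\,dt=\frac{\gamma}{n-1}(1-q^2)^{(n-1)/2}\qquad(0\le q\le1).$$

Write $p(q)=\Pr(u_1\ge q)$. For fixed $y\neq0$ we read off three facts.

a) The density of $u^Ty$ is at most $\gamma/\|y\|$, because $n\ge3$.

b) $E|u^Ty|=2\gamma\|y\|/(n-1)$.

c) If $0<q<\tilde q(\eta)$, then $p(q)\ge\frac{\gamma}{n-1}(1-q^2)^{(n-1)/2}\ge\eta$.

The first result concerns a fixed set and a random objective.

**Lemma 3:** *Let $Y$ be a compact subset of the ball $\|x\|\le r$ with $0\in Y$, where $r>0$. Put $h(w)=\max_{x\in Y}w^Tx$. For $\varepsilon>0$, let $D$ be the diameter of $\{x\in Y\mid v^Tx\ge h(v)-\varepsilon\}$. Then*

$$E[D]\le\frac{n-1}{\gamma}\sqrt{2r\varepsilon}.$$

*Proof.* Let $t>0$, and let $u$ be uniform on $\omega_n$ and independent of $v$. For given $v$, take two points $x,x'$ of the set that realize its diameter. Then

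$$h(v+tu)\ge h(v)-\varepsilon+t\max\{u^Tx,u^Tx'\}=h(v)-\varepsilon+\tfrac t2\,u^T(x+x')+\tfrac t2\,|u^T(x-x')|.$$

Averaging over $u$ by b), and then over $v$, gives

$$E[h(v+tu)]\ge E[h(v)]-\varepsilon+\frac{t\gamma}{n-1}E[D].$$

On the other hand, $v+tu$ is rotation invariant, so its direction is uniform and independent of its length. We have $E\|v+tu\|\le\sqrt{1+t^2}\le1+t^2/2$ by Jensen's inequality, and $0\le h(v)\le r$. Since $h$ is positively homogeneous,

$$E[h(v+tu)]=E\|v+tu\|\cdot E[h(v)]\le E[h(v)]+rt^2/2.$$

Thus $\frac{\gamma}{n-1}E[D]\le\varepsilon/t+rt/2$. Choose $t=\sqrt{2\varepsilon/r}$. ∎

Letting $\varepsilon\to0$ shows that $v^Tx$ almost surely has a unique maximizer on $Y$. We shall also use that a maximizer of a linear function on a convex set remains a maximizer when inactive constraints are deleted, because local maxima are global.

**Theorem 4:** *Under uni-RSM, for all $m\ge n\ge3$ and $\varepsilon>0$,*

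$$\Pr(\mathcal B\text{ and }U\le\varepsilon)\le9mn\sqrt\varepsilon.$$

*Proof.* Fix $s\ge1$. For $j=1,\dots,m$ put

$$Y_j=\{x\mid \|x\|\le9s,\ \ a_i^Tx\le1\text{ for all }i\ne j\}.$$

Let $y_j$ be the maximizer of $v^Tx$ on $Y_j$, and let $D_j$ be the diameter defined in Lemma 3 for $Y=Y_j$. The pair $(y_j,D_j)$ is independent of $a_j$.

Suppose that $\mathcal B$ occurs with $U\le\varepsilon$ and $s\le\|x_{opt}\|\le4s$. We claim that some $j$ satisfies

$$\|y_j\|\ge s\qquad\text{and}\qquad 0<1-a_j^Ty_j\le D_j. \tag{3}$$

Choose a constraint $j$ that is active at the vertex $x_{II}$ but not at $x_{opt}$. Then $y_j=x_{opt}$. The slack $\sigma=1-a_j^Tx_{opt}>0$ satisfies

$$\sigma\le1+4s\le5s\qquad\text{and}\qquad\sigma=a_j^T(x_{II}-x_{opt})\le\|x_{II}-x_{opt}\|.$$

So the segment from $x_{opt}$ to $x_{II}$ contains a point $z$ at distance $\sigma$ from $x_{opt}$. This point lies in $X$, has norm at most $9s$, and satisfies $v^Tz\ge v^Tx_{opt}-\varepsilon$. Hence $\sigma=\|z-y_j\|\le D_j$, which proves the claim.

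Now fix $j$ and condition on all data except $a_j$. By a), the conditional probability of (3) is at most $\gamma D_j/s$. Next apply Lemma 3 with $r=9s$, conditionally on the $a_i$ with $i\ne j$. It shows that (3) has probability at most

$$\frac\gamma s\,E[D_j]\le(n-1)\sqrt{18\,\varepsilon/s}.$$

Finally, $\|x_{opt}\|\ge1$, because $a_i^Tx_{opt}=1$ for some unit vector $a_i$. Summing over $j$ and over $s=1,4,16,\dots$ therefore bounds the probability in question by $2\sqrt{18}\,m(n-1)\sqrt\varepsilon\le9mn\sqrt\varepsilon$. ∎

It remains to find the probability of the event on which (2) is conditioned.

**Lemma 5:** *Let $0<q<1$, and let $N$ be binomially distributed with parameters $m$ and $p=p(q)$. Then $\Pr(\mathcal B_q)=\Pr(N\ge n)$.*

*Proof.* Put $r=1/q$. Almost surely no point of norm $r$ makes $n$ constraints active. Indeed, $n-1$ of the hyperplanes meet in a line, the line has at most two points of norm $r$, and a further random hyperplane misses both.

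For a set $I$ of indices, let $y_I$ maximize $v^Tx$ subject to $\|x\|\le r$ and $a_i^Tx\le1$ for $i\in I$. Put $y=y_{\{1,\dots,m\}}$ and $f_m=\Pr(\|y\|=r)$. These definitions make sense for every $m\ge0$. For $m\ge n$, the event $\mathcal B_q$ occurs exactly when $\|y\|<r$, so $\Pr(\mathcal B_q)=1-f_m$.

Let $\alpha_k$ be the probability, for $|I|=k$, that $\|y_I\|=r$ and all constraints in $I$ are active at $y_I$. The point $y$ has norm $r$ and active set exactly $I$ if and only if this event occurs and $a_j^Ty_I<1$ for every $j\notin I$. Given $v$ and $(a_i)_{i\in I}$ with $\|y_I\|=r$, these last inequalities hold independently, each with probability $1-p$. Therefore

$$f_m=\sum_{k=0}^{\min\{m,\,n-1\}}\binom mk\alpha_k(1-p)^{m-k}. \tag{4}$$

For $m<n$ we have $f_m=1$, since $\|y\|<r$ would put $v$ in the span of $a_1,\dots,a_m$. Comparing (4) with the binomial theorem for $m=0,1,\dots,n-1$ in turn gives $\alpha_k=p^k$ for all $k<n$. Hence (4) says that $f_m=\Pr(N<n)$. ∎

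## 5 The Average Complexity of Phase II

**Theorem 6:** *Assume uni-RSM with $m\ge n\ge3$. Let $q\in(0,1)$ satisfy $m\,p(q)\ge2n$, as every $q\in(0,\tilde q(2n/m))$ does. Suppose that on $\mathcal B_q$ a starting point is given and the IPM satisfies (1). Then*

$$E[K\mid\mathcal B_q]\le1+R(m)\bigl(\ln C+2\ln(27mn)+2\bigr).$$

*For $C=1/q$ this is $R(m)\cdot O(\ln m+|\ln q|)$ with an absolute constant. In particular, (2) holds.*

*Proof.* The assertion about $\tilde q$ is c). The variable $N$ of Lemma 5 has mean $\mu\ge2n\ge6$ and variance at most $\mu$. By Chebyshev's inequality,

$$\Pr(N<n)\le\Pr(|N-\mu|>\mu/2)\le4/\mu\le2/3.$$

So $\Pr(\mathcal B_q)\ge1/3$, and Theorem 4 gives $\Pr(U\le\varepsilon\mid\mathcal B_q)\le27mn\sqrt\varepsilon$. Apply Lemma 2. ∎

The instances outside $\mathcal B_q$ are handled by the hybrid method of [9].

**Algorithm III.** Phase I supplies a vertex for the Simplex-Method and, if it succeeds, a starting point for the IPM. Each round then consists of one pivot step and, if the IPM has been started, one iteration of Algorithm II. Stop as soon as either method certifies optimality or unboundedness.

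**Theorem 7:** *Assume uni-RSM with $n\ge3$ and $m\ge n(2n+1)$. Let $q\in(0,1)$ satisfy $m\,p(q)\ge(2n+1)\ln m$. Suppose that on $\mathcal B_q$ a starting point is given and the IPM satisfies (1). Then the number $T$ of rounds of Algorithm III, averaged over all instances, satisfies*

$$E[T]\le2+R(m)\bigl(\ln C+2\ln(27mn)+2\bigr).$$

*In particular, if $C=1/q$ and $(mn)^{-1/n}<q<\tilde q\bigl((2n+1)\ln m/m\bigr)$, then $E[T]\le R(m)\cdot O(\ln m)$ with an absolute constant.*

*Proof.* On $\mathcal B_q$ we have $T\le K$, and Theorem 6 applies. On every instance $T\le\binom mn\le m^n$, since by nondegeneracy the Simplex-Method never repeats a vertex. The hypotheses give

$$p(q)\,(m-n)\ge(2n+1)(1-n/m)\ln m\ge2n\ln m.$$

Lemma 5 now yields

$$1-\Pr(\mathcal B_q)\le\sum_{k<n}m^k\,(1-p(q))^{m-n}\le m^ne^{-2n\ln m}=m^{-n}.$$

Thus $E[T]\le E[K\mid\mathcal B_q]+1$. The last assertion follows from c) and from $\ln(1/q)<\frac1n\ln(mn)\le\ln m$. ∎

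For fixed $n$ and $m\to\infty$, this contains [9, Theorem 7].

**Remark:** Suppose that a starting point satisfying (1) is available on all of $\mathcal B$. Then both proofs work with the larger event $\mathcal B$ in place of $\mathcal B_q$, and the Simplex-Method is needed only to detect unboundedness.

**Remark:** Theorem 4 does not replace the distribution estimate [9, Theorem 5] pointwise. Our bound has a higher power of $\varepsilon$ and no factor $q^{-2n}$, while theirs grows only like $m^{3/(n-1)}$ in $m$. The power of $m$ affects only the coefficient of $\ln m$, which Theorems 6 and 7 of [9] leave unspecified.

## References

[1] Bach, E., Black, A.E., Huiberts, S., Kafer, S. (2025): *Beyond smoothed analysis: analyzing the simplex method by the book*, arXiv:2510.21613.

[2] Beier, R., Vöcking, B. (2006): *Typical properties of winners and losers in discrete optimization*, SIAM Journal on Computing 35, p. 855–881.

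[3] Borgwardt, K.H. (1987): *The Simplex Method – A Probabilistic Analysis*, Springer-Verlag, Heidelberg.

[4] Campi, M.C., Garatti, S. (2008): *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM Journal on Optimization 19, p. 1211–1230.

[5] Cheung, D., Cucker, F. (2011): *Solving linear programs with finite precision: III. Sharp expectation bounds*, arXiv:1105.2169.

[6] Ding, J., Eldan, R., Zhai, A. (2013): *On multiple peaks and moderate deviations for supremum of Gaussian field*, arXiv:1311.5592.

[7] Friedlander, M.P. (2026): *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584.

[8] Huhn, P. (1997): *Schranken für die durchschnittliche Laufzeit des Simplexverfahrens und von Innere-Punkte-Verfahren*, Dissertation, Universität Augsburg, Wissner Verlag, Augsburg.

[9] Huhn, P., Borgwardt, K.H. (1998): *An upper bound for the average number of iterations required in Phase II of an interior-point-method*, Operations Research Proceedings 1997, p. 19–24.

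[10] Huhn, P., Borgwardt, K.H. (2002): *Interior-point methods: worst case and average case analysis of a Phase-I algorithm and a termination procedure*, Journal of Complexity 18, p. 833–910.

[11] Spielman, D.A., Teng, S.-H. (2003): *Smoothed analysis of interior-point algorithms: termination*, arXiv:cs/0301019.

[12] Wendel, J.G. (1962): *A problem in geometric probability*, Mathematica Scandinavica 11, p. 109–111.
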